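# The Price of Bias in Costly Zero Order Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A costly zero order oracle returns a function value up to a requested error $\eta$ and charges $c(\eta)$. The errors are arbitrary. We ask when this makes reconstructing a linear function on a set $X\subset\mathbb R^d$ more expensive than it would be with independent Gaussian errors of the same size. We show that the overhead is bounded by a constant, over all sets and dimensions, if and only if $\int_0^\eta\sqrt{c}=O(\eta\sqrt{c(\eta)})$.

We also determine, up to constant factors and for every doubling cost function, the worst-case cost over sets of $N$ points, once $N$ exceeds a fixed power of $d$. For $c(\eta)\approx\eta^{-\alpha}$ and polynomial $N$, randomization saves a factor $d^{\min(\alpha/2,1)}$ up to logarithms. Adaptivity can save a polynomial factor if and only if $\alpha>2$.

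## 1. Introduction

The error in an approximate evaluation often looks nothing like noise. Consider some evaluation methods covered by the costly oracle model of Paes Leme and Schneider (2020):

- an iterative minimization reaches accuracy $\eta$ in about $\eta^{-\alpha}$ steps, and it always overestimates the minimum.
- binary search with threshold queries takes about $\log(1/\eta)$ steps, and repeating it reproduces the same rounding error.
- a fixed grid of thresholds takes about $1/\eta$ queries and has the same defect.

Such errors need not cancel when we extrapolate a linear function from a few measured points. They can grow by a factor $\sqrt d$, whereas independent errors on a set of $N$ points need only grow by $\sqrt{\log N}$. But a costly oracle can be audited: we may ask about the same point again with a smaller $\eta$. We ask how much bias costs once this is taken into account.

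**Oracle model** Let $X\subset\mathbb R^d$ be finite and let $f(x)=\langle v,x\rangle$ be unknown. A query $(x,\eta)$ with $x\in X$ costs $c(\eta)$ and returns some $y$ with $|y-f(x)|\le\eta$. The answer may depend on $f$ and on all earlier queries, but the oracle does not see the learner's coins. The function $c:(0,\infty)\to[1,\infty)$ is non-increasing and satisfies $c(\eta/2)\le\kappa c(\eta)$ for some $\kappa\ge2$. Hidden constants may depend on $\kappa$. Our benchmark is the *Gaussian oracle*, which charges the same and returns $f(x)$ plus an independent $N(0,\eta^2)$ variable.

**Learning task** A procedure must output $\hat f$ with $\max_{x\in X}|\hat f(x)-f(x)|\le\varepsilon$, with probability at least $2/3$, for every $f$ and every legal oracle. Its cost is a budget that no run exceeds. We write $R(X,\varepsilon)$ for the optimal cost, $D(X,\varepsilon)$ for the optimal deterministic cost, and $G(X,\varepsilon)$ for the optimal cost with the Gaussian oracle. All three allow adaptivity. A *non-adaptive* procedure draws its list of queries in advance and submits them one at a time.

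We do not assume $|f|\le1$, as Paes Leme and Schneider do. The lower bounds of Theorem 2 use only functions with $|f|\le26\varepsilon$, so for small $\varepsilon$ that theorem holds under their normalization too.

**Main Results and Techniques** Our first result identifies the cost functions for which bias costs only a constant factor.

**Theorem 1** *The ratio $R(X,\varepsilon)/G(X,\varepsilon)$ is bounded over all $d$, $X$ and $\varepsilon$ if and only if there is a constant $K$ such that*
$$\int_0^\eta\sqrt{c(t)}\,dt\le K\eta\sqrt{c(\eta)}\qquad\text{for all }\eta>0.\tag{1}$$
*In that case a non-adaptive procedure has cost $O(G(X,\varepsilon))$.*

Condition (1) holds for $c=\log_2(2+1/\eta)$, and it holds for $c=1+\eta^{-\alpha}$ exactly when $\alpha<2$. Its necessity follows from a formula that is valid for every cost function.

**Theorem 2** *There is a constant $C_0=C_0(\kappa)$ such that the following holds for all large $d$, all $N\ge d^{C_0}$ and all $\varepsilon>0$. With $L=\min(\ln N,d)$,*
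$$\max_{|X|\le N}R(X,\varepsilon)=\Theta\left(\frac{dL}{\varepsilon^2}\left(\int_{\varepsilon/(2\sqrt d)}^{\varepsilon/\sqrt L}\sqrt{c(t)}\,dt\right)^{2}\right),\qquad \max_{|X|\le N}D(X,\varepsilon)=\Theta\left(d\,c(\varepsilon/\sqrt d)\right).$$

Some condition on $N$ is needed, since querying every point costs $Nc(\varepsilon)$. For $\varepsilon\le1/2$ the theorem gives the following orders.

| $c(\eta)$ | deterministic | randomized |
|---|---|---|
| $\log_2(2+1/\eta)$ | $d\log(d/\varepsilon)$ | $d\log(L/\varepsilon)$ |
| $1+\eta^{-\alpha}$, $\alpha<2$ | $d^{1+\alpha/2}\varepsilon^{-\alpha}$ | $dL^{\alpha/2}\varepsilon^{-\alpha}$ |
| $1+\eta^{-2}$ | $d^2\varepsilon^{-2}$ | $dL\log^2(2d/L)\,\varepsilon^{-2}$ |
| $1+\eta^{-\alpha}$, $\alpha>2$ | $d^{1+\alpha/2}\varepsilon^{-\alpha}$ | $Ld^{\alpha/2}\varepsilon^{-\alpha}$ |

Taking $N\ge e^d$ shows that the worst case over all sets is $\Theta(d\,c(\varepsilon/\sqrt d))$, even with randomization and adaptivity. This closes the gap between $\Omega(d\,c(\varepsilon))$ and $O(d\,c(\varepsilon/d))$ left by Paes Leme and Schneider.

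Our procedures refine a random, shrinking subset of their queries. The main technical result is the matching randomized lower bound. We build an oracle out of several players, one for each scale of accuracy, who hold noisy copies of a hidden point of $X$. Players at scales finer than the requested accuracy usually have nothing to report, so the information released is controlled by the cost paid.

The exponent 2 also governs adaptivity, which answers the first part of Question 3 of Paes Leme and Schneider.

**Theorem 3** *Let $c=1+\eta^{-\alpha}$ and fix $\varepsilon\le1/2$. If $\alpha\le2$, then on every set the optimal non-adaptive cost is within a factor $O(\log^3(d/\varepsilon))$ of $R(X,\varepsilon)$. If $\alpha>2$, then in infinitely many dimensions there are sets on which it is larger by a factor $d^{(\alpha-2)/(\alpha+2)}/\mathrm{polylog}(d)$.*

### 1.1. Related Work

The case of a single accuracy $\eta$ has been studied in connection with misspecified linear bandits. Building on Du et al. (2020), Lattimore et al. (2020) show that nearly linearly many queries give error $O(\eta\sqrt d)$. They also show that error $o(\eta\sqrt{d/\log N})$ can require $\Omega(N)$ queries, even with randomization. Our deterministic upper bound is immediate from volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), and we do not claim it as new. Filmus et al. (2026) study single-accuracy reconstruction on the sphere. Accuracy-dependent costs appear in information-based complexity (Plaskota, 1996) and in multi-fidelity optimization (de Montbrun and Gerchinovitz, 2023).

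Random refinement is the idea behind multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), and we use the estimator of McLeish (2011) and Rhee and Glynn (2015). Three regimes, with a squared logarithm in the middle one, are familiar from upper bounds in that literature. Haji-Ali et al. (2020) apply the method to least squares with $L_2$ error. Paing and Jacot (2026) apply it to costly oracles in convex optimization, where their optimality result leaves a squared logarithm open at the critical exponent. To obtain uniform error we combine Catoni's (2012) truncation with generic chaining, a combination modeled on Bartl and Mendelson (2025). Designs based on Gaussian width are used by Katz-Samuels et al. (2020).

Our lower bound borrows the Fisher information approach to distributed estimation (Barnes et al., 2020) and the use of log-Sobolev inequalities to bound mutual information (Aras et al., 2019). To our knowledge, the equivalence in Theorem 1, the randomized formula in Theorem 2 and the threshold in Theorem 3 are new.

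## 2. Warm up: sets with few points

**Notation** We may assume that $X$ spans $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_X=\max_{x\in X}|\langle v,x\rangle|$, and $g$ for a standard Gaussian vector, whose law is $\gamma$. Rescaling all accuracies by a constant changes costs by a constant factor, so it suffices to reach error $O(\varepsilon)$.

A *design* is a list of queries $(x_i,\eta_i)_{i\le m}$ for which $A=\sum_i\eta_i^{-2}x_ix_i^\top$ is invertible. For $z\in X$ define $\lambda(z)\in\mathbb R^m$ by $\lambda(z)_i=z^\top A^{-1}x_i/\eta_i$. Then
$$f(z)=\sum_i\lambda(z)_i\frac{f(x_i)}{\eta_i},\qquad\langle\lambda(z),\lambda(z')\rangle=z^\top A^{-1}z'.\tag{2}$$
The design has *radius* $r=\max_z\|\lambda(z)\|$ and *width* $\omega=\mathbb E\|A^{-1/2}g\|_X$. Note that $r\le2\omega$.

We start with the standard volumetric spanner.

**Lemma 4** *There are $x_1,\dots,x_{2d}\in X$ such that $M=\sum_ix_ix_i^\top$ satisfies $z^\top M^{-1}z\le1$ for all $z\in X$.*

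**Proof** Choose the list, with repetitions allowed, to maximize $\det M$. Appending $z$ gives a matrix $M'$ with $\det M'=(1+z^\top M^{-1}z)\det M$. The $2d+1$ numbers $x^\top M'^{-1}x$ sum to $d$, so one is below $1/2$. Deleting that point leaves determinant at least $\frac12\det M'$. The claim follows from maximality. ■

Query these points with accuracy $\varepsilon/\sqrt{2d}$ and substitute the answers in (2). The error is at most $\|\lambda(z)\|_1\le\varepsilon$, which is the deterministic upper bound of Theorem 2.

**Definition 5 (Spot checks)** *Fix a design and numbers $1=q_0\ge\dots\ge q_J>0$. Draw independent depths $J_i\in\{0,\dots,J\}$ with $\Pr[J_i\ge j]=q_j$. For $i=1,\dots,m$ in order, query $x_i$ with accuracies $\eta_i,\eta_i/2,\dots,2^{-J_i}\eta_i$, and call the answers $y_{i0},y_{i1},\dots$.*

The expected cost is $\sum_{i,j}q_jc(2^{-j}\eta_i)$. To obtain a fixed budget, give up when the list costs more than ten times this amount. That loses at most $0.1$ in success probability.

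For the analysis, fix $f$ and the oracle's coins. For $J_i<j\le J$, let $y_{ij}$ be the answer the oracle would have given had the refinement of $x_i$ continued. Since the oracle does not see $J_i$ in advance, all of $y_{i0},\dots,y_{iJ}$ are determined by $J_1,\dots,J_{i-1}$. Put $\mu_i=(y_{iJ}-y_{i0})/\eta_i$. By (2),
$$\Big|f(z)-\sum_i\lambda(z)_i\frac{y_{i0}}{\eta_i}-\langle\lambda(z),\mu\rangle\Big|\le2^{-J}\sqrt m\,r.\tag{3}$$
So it remains to estimate linear functionals of the mostly unobserved vector $\mu$. Let $\nu^2=36\sum_{j=0}^J4^{-j}/q_j$.

**Lemma 6** *For any fixed $u\in\mathbb R^m$ and $t>0$, the observed answers determine an estimate of $\langle u,\mu\rangle$ whose error is at most $2\nu\|u\|\sqrt t$ with probability at least $1-2e^{-t}$.*

**Proof** Let $b_{ij}=(y_{ij}-y_{i,j-1})/\eta_i$, so $|b_{ij}|\le3\cdot2^{-j}$. The quantity $\xi_i=\sum_{j=1}^{J_i}b_{ij}/q_j$ is observed. Conditionally on $J_1,\dots,J_{i-1}$, it has mean $\mu_i$ and second moment
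$$\sum_{j,k\ge1}\frac{b_{ij}b_{ik}}{q_{\min(j,k)}}\le2\sum_{j\ge1}\frac{|b_{ij}|}{q_j}\sum_{k\ge j}|b_{ik}|\le\nu^2.$$

Assume $u\ne0$. Let $\psi(s)$ be $s$ clipped to $[-1,1]$, and let $\tau=\nu\|u\|/\sqrt t$. Our estimate is $\tau\sum_i\psi(u_i\xi_i/\tau)$. Since $e^{\psi(s)}\le1+s+s^2$ for all real $s$, the exponentials of the partial sums of
$$\psi(u_i\xi_i/\tau)-u_i\mu_i/\tau-u_i^2\nu^2/\tau^2$$
form a supermartingale. By Markov's inequality, the estimate exceeds $\langle u,\mu\rangle$ by more than $\nu^2\|u\|^2/\tau+\tau t=2\nu\|u\|\sqrt t$ with probability at most $e^{-t}$. Replacing $u$ by $-u$ gives the other tail. ■

For Theorem 2 we use the following notation, where $j$ is any integer:
$$a_j=2^{-j}\varepsilon/\sqrt L,\qquad c_j=c(a_j),\qquad J=\lceil\log_4(d/L)\rceil,\qquad S=\sum_{j=0}^J2^{-j}\sqrt{c_j}.\tag{4}$$
By doubling, the randomized expression in Theorem 2 is $\Theta(dS^2)$.

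**Lemma 7** *If $|X|\le N$ and $N\ge2$, then $R(X,\varepsilon)=O(dS^2)$.*

**Proof** If $L=d$, use the deterministic procedure. Otherwise, take the points of Lemma 4 with accuracy $a_0$, so that $r\le a_0$. Set $q_j=\min(1,2^{-j}S/\sqrt{c_j})$. The expected cost is at most $2dS^2$, and $\nu^2\le36(4/3+1)$. Apply Lemma 6 to each $\lambda(z)$ with $t=\ln(200N)$. By (3), with probability $0.99$ every error is at most $2\nu a_0\sqrt t+2^{-J}\sqrt{2d}\,a_0=O(\varepsilon)$. ■

## 3. Arbitrary sets

To compete with the Gaussian oracle on each individual set, we replace the union bound by chaining.

**Lemma 8** *For any design, spot checks determine an $\hat f$ whose error is at most $O(\nu\omega)+2^{-J}\sqrt m\,r$ with probability at least $0.99$.*

**Proof** Let $\Lambda=\lambda(X)\cup\{0\}$. By (2), $\mathbb E\max_{\lambda\in\Lambda}|\langle g,\lambda\rangle|=\omega$. The majorizing measure theorem (Talagrand, 2014) gives maps $\pi_n:\Lambda\to\Lambda$ with at most $2^{2^n}$ values each, such that $\pi_0=0$, $\pi_n$ is the identity for large $n$, and
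$$\sum_{n\ge1}2^{n/2}\|\pi_n\lambda-\pi_{n-1}\lambda\|=O(\omega)\quad\text{for all }\lambda\in\Lambda.$$
Apply Lemma 6 to each increment $\pi_n\lambda-\pi_{n-1}\lambda$ with $t=2^{n+3}$. The total failure probability is at most $\sum_{n\ge1}2\cdot2^{2^{n+1}}e^{-2^{n+3}}<0.01$. Summing along the chain estimates every $\langle\lambda(z),\mu\rangle$ within $O(\nu\omega)$. Now use (3). ■

We also need the fact that fixed designs are optimal for the Gaussian oracle.

**Lemma 9** *Up to constant factors, $G(X,\varepsilon)$ is the infimum of $\sum_ic(\eta_i)$ over designs of width at most $\varepsilon$.*

**Proof** With Gaussian answers, the least squares error is distributed as $A^{-1/2}g$. Dividing all accuracies by 3 and applying Markov's inequality gives one direction.

Conversely, run a correct procedure on $v\sim N(0,s^2I)$. Given its coins and transcript, $v$ is Gaussian with covariance $\Sigma=(s^{-2}I+A)^{-1}$, where $A$ comes from the queries actually made. The vectors $v$ for which the output is correct lie in a translate of $\{\|v\|_X\le2\varepsilon\}$. By Anderson's inequality, translating a symmetric convex set cannot increase its centered Gaussian measure. Hence some run satisfies $\Pr[\|\Sigma^{1/2}g\|_X\le2\varepsilon]\ge2/3$. The mean of a norm of a Gaussian vector is at most a constant times its median, so $\mathbb E\|\Sigma^{1/2}g\|_X=O(\varepsilon)$.

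Since $X$ spans, this bounds the eigenvalues of $\Sigma$ independently of $s$. For large $s$ we therefore have $A\succeq\frac12\Sigma^{-1}$, and the queries of this run form a design of width $O(\varepsilon)$. ■

**Corollary 10** *Under (1), a non-adaptive procedure has cost $O(G(X,\varepsilon))$, with a constant depending on $K$ and $\kappa$.*

**Proof** Let $\Phi(\eta)=\int_0^\eta\sqrt c$. Since $\Phi(\eta)\ge\eta\sqrt{c(\eta)}$, we have $K\ge1$. Put $\theta=1-1/(2K)$. From $\Phi(\eta)-\Phi(\eta/2)\ge\frac\eta2\sqrt{c(\eta)}$ and (1) we get $\Phi(\eta/2)\le\theta\Phi(\eta)$. Therefore
$$c(2^{-j}\eta)\le K^2(4\theta^2)^jc(\eta).$$
Take a design from Lemma 9 and set $q_j=(4\theta)^{-j}$. For every $J$ we have $\nu^2\le72K$, and the expected cost is at most $2K^3\sum_ic(\eta_i)$. Apply Lemma 8 with $2^J\ge\sqrt m$. ■

## 4. Lower bounds

We keep the notation (4). We may assume $L=\ln N\le d/C_1$ for a large absolute constant $C_1$. Indeed, decreasing a larger $N$ to $\lfloor e^{d/C_1}\rfloor$ changes the claimed bounds only by constant factors.

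The hard set is random. Draw $\zeta_1,\dots,\zeta_N$ independently from $\gamma$, and let $X$ consist of the points $x_k=\zeta_k/\sqrt d$. By a union bound, with probability $1-o(1)$,
$$\big|\langle x_k,x_l\rangle-\mathbf 1[k=l]\big|\le0.1\quad\text{for all }k,l.\tag{5}$$

### 4.1. Randomized procedures

We first bound what exact measurements and short messages together reveal about a Gaussian vector $g$. Consider a deterministic observer that adaptively takes a bounded number of steps of two kinds.

- In an *exact* step it chooses a vector $u$, learns $\langle g,u\rangle$, and is charged 1.
- In a *discrete* step it chooses a map $M:\mathbb R^d\to\mathbb Z$ and a distribution $\pi$ on $\mathbb Z$, learns $M(g)$, and is charged $\ln(1/\pi(M(g)))$.

**Lemma 11** *Let $H$ be the total charge, and let $m$ be a square-integrable vector computed by the observer. Then $\mathbb E[\langle g,m\rangle-\|m\|^2]\le\mathbb EH$.*

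**Proof** Extend the observer's strategy arbitrarily to impossible histories. Consider a dummy run, in which each discrete step returns a fresh sample from $\pi$. For fixed $g$, the dummy run reproduces the real one with probability $e^{-\ell}$, where $\ell$ is the charge of the real discrete steps. If $n$ counts exact steps, it follows that
$$\mathbb E\,e^{\langle g,m\rangle-\|m\|^2-H}\le\mathbb E_{\rm dummy}\,e^{\langle g,m\rangle-\|m\|^2-n}.$$

In the dummy run, orthonormalize the measured directions, discarding dependent ones. The corresponding coordinates $\chi_1,\chi_2,\dots$ of $g$ are successive fresh standard Gaussians. Given the history, $g$ is still standard Gaussian on the orthogonal complement. Integrating over that complement and using $ab-b^2\le a^2/4$ bounds the right side by $\mathbb E_{\rm dummy}\exp(\sum_k\chi_k^2/4-n)$. As $\mathbb Ee^{\chi^2/4}=\sqrt2<e$, this is the final value of a supermartingale started at 1. Jensen's inequality finishes the proof. ■

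**The oracle** Define a set of levels $\mathcal I$ as follows. It contains 0, and the element after $i$ is the least $i'\le J$ with $c_{i'}>2c_i$, if there is one. With $S'=\sum_{i\in\mathcal I}2^{-i}\sqrt{c_i}$, we have
$$S\le3S',\qquad\sum_{i\in\mathcal I,\ i\le j}c_i\le2c_j\quad\text{for every integer }j.\tag{6}$$

There is a hidden vector $h$. Player $i\in\mathcal I$ holds
$$w_i=g_i+\rho_ih,\qquad\rho_i=\frac{20}{S'}\sqrt{\frac{Lc_i}{d}},$$
where the $g_i\sim\gamma$ are independent of each other and of $h$. Since $S'\ge2^{-i}\sqrt{c_i}$ and $4^J\le4d/L$, we have $\rho_i\le40$. The function to be reconstructed is given by
$$v=\sum_{i\in\mathcal I}a_iw_i=\sum_{i\in\mathcal I}a_ig_i+20\varepsilon\frac h{\sqrt d}.\tag{7}$$
Let $P_h$ be the law of $w=(w_i)$ given $h$, and let $P=\int P_h\,d\gamma(h)$, which is Gaussian. In the hard instance $h$ will be one of the $\zeta_k$, but the oracle is always defined in terms of $P$.

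The *level* of a query $(x,\eta)$ is the least integer $j$ with $3a_j\le\eta$. Thus $c_j\le\kappa^3c(\eta)$. Let $u=x/\|x\|$. The players speak in turn.

- A player $i\le j$ announces $\langle w_i,u\rangle$ and reports this value.
- A player $i>j$ sets $t=i-j$ and computes the mean $b$ of $\langle w_i,u\rangle$ under $P$ given all earlier announcements. It announces the integer $M$ nearest to $(\langle w_i,u\rangle-b)/(2t)$ and reports $b+2tM$.

The oracle answers with the sum of the reports, weighted by $a_i\|x\|$. Under (5) its error is at most $\|x\|\sum_{i>j}a_i(i-j)\le3a_j\le\eta$, so it is legal for every $w$.

Let the transcript $T$ consist of the queried points, their levels and all announcements. For a deterministic procedure, the conditional law of $w$ under $P$ given any prefix of $T$ has a simple form. It is a Gaussian on the affine subspace defined by the exact announcements, restricted to the convex set defined by the integer ones. This law depends only on the transcript, whichever rule chose the queries. Using it, define
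$$p_T(h)=\mathbb E_P\Big[\frac{dP_h}{dP}(w)\,\Big|\,T\Big].$$
For each $h$, this is the likelihood ratio of $T$ under $P_h$ against $P$. When $h\sim\gamma$, it is also the posterior density of $h$ with respect to $\gamma$.

**Lemma 12** *For every deterministic procedure with budget $B$,*
$$\mathbb E_P\int p_T\ln p_T\,d\gamma=O\Big(\frac{LB}{dS^2}\Big).$$

**Proof** Let $h\sim\gamma$ and $m_i=\mathbb E[g_i\mid T,h]$. Differentiating the Gaussian density gives $\nabla\ln p_T(h)=\sum_i\rho_im_i$.

Each announcement depends on earlier announcements and on a single $w_i$. By induction, the $g_i$ are therefore independent given $(T,h)$. So $\mathbb E\langle m_i,m_k\rangle=\mathbb E\langle g_i,g_k\rangle=0$ for $i\ne k$. The log-Sobolev inequality of Gross (1975) states that $\int p\ln p\,d\gamma\le\frac12\int\|\nabla\ln p\|^2p\,d\gamma$ for probability densities $p$. It bounds the left side of the lemma by $\frac12\sum_i\rho_i^2\mathbb E\|m_i\|^2$.

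Condition on $h$ and on all $g_k$ with $k\ne i$. The interaction is then an observer of $g_i$. For an integer announcement with parameter $t$, use the distribution $\pi(M)\propto e^{-t^2|M|}$, whose charge is at most $3e^{-t^2}+t^2|M|$. Let $H_i$ be the total charge of player $i$. Apply Lemma 11 with $m=m_i/2$ and remove the conditioning. Since $\mathbb E\langle g_i,m_i\rangle=\mathbb E\|m_i\|^2$, we obtain $\mathbb E\|m_i\|^2\le4\mathbb EH_i$.

It remains to bound the charges under $P$. A standard Gaussian restricted to a convex set is a 1-Lipschitz image of a standard Gaussian (Caffarelli, 2000), so its linear functionals satisfy Gaussian concentration about their means. The unconditional variance of $\langle w_i,u\rangle$ is $1+\rho_i^2\le1601$, and conditioning on an affine subspace does not increase it. Hence, given the earlier announcements,
$$\Pr\big[|\langle w_i,u\rangle-b|\ge s\big]\le2e^{-s^2/3202}.$$
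Now $|M|\ge k\ge1$ forces a deviation of at least $kt$. So the conditional expected charge is $O(t^2e^{-t^2/3202})$.

By (6) and doubling, a query $(x,\eta)$ of level $j$ therefore adds to $\sum_ic_iH_i$, in conditional expectation, at most
$$2c_j+c_j\sum_{t\ge1}\kappa^t\,O(t^2e^{-t^2/3202})=O(c(\eta)).$$
Thus $\sum_ic_i\mathbb EH_i=O(B)$. Finally, $\rho_i^2=O(Lc_i/(dS^2))$. ■

We now pass from a Gaussian $h$ to a hidden point of $X$. The difficulty is that the procedure knows $X$.

**Lemma 13** *If $C_0$ and $d$ are large enough, some realization of $X$ has $R(X,\varepsilon)=\Omega(dS^2)$.*

**Proof** Consider budgets $B=\delta dS^2$ for a small constant $\delta$. We need correctness only when $|f|\le26\varepsilon$. So we may let the procedure answer all queries with $\eta\ge26\varepsilon$ by 0 itself. Every other query costs at least $c(26\varepsilon)$, while $S^2\le4c_J\le d^{O(1)}c(26\varepsilon)$. There are thus at most $n=d^{O(1)}$ queries, with an exponent depending only on $\kappa$. All levels $j\ge J$ produce the same announcements and can be identified, which leaves $O(\log d)$ levels.

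*Choosing $X$.* Let $\bar p_T=\min(p_T,N^{1/4})$ and draw $w\sim P$ independently of $X$. Fix a sequence of at most $n$ pairs (index of a point, level). The resulting function $\bar p_T$ depends only on $w$ and on the points named in the sequence. The other $\zeta_k$ are independent samples from $\gamma$, and $\int\bar p_T\,d\gamma\le1$. By Hoeffding's inequality,
$$\frac1N\sum_k\bar p_T(\zeta_k)\ge\int\bar p_T\,d\gamma-0.01\tag{8}$$
fails with probability $e^{-\Omega(\sqrt N)}$. There are $N^{O(n)}$ sequences, and $n\ln N=o(\sqrt N)$ when $C_0$ is large. We can therefore fix an $X$ satisfying (5) such that, with probability $0.99$ over $w\sim P$, (8) holds for all sequences at once. It then holds for the transcript of any adaptive procedure.

*The hidden index cannot be found.* Fix the coins of a procedure with budget $B$. Since $s\ln s\ge-1$,
$$\int(p_T-\bar p_T)\,d\gamma\le\frac4L\Big(1+\int p_T\ln p_T\,d\gamma\Big).$$
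By Lemma 12, the expectation of this is at most $0.01$ for small $\delta$ and large $d$. Together with (8), this gives $\mathbb E_P\frac1N\sum_k\bar p_T(\zeta_k)\ge0.97$.

Now let $h=\zeta_k$ for a uniformly random $k$. We have $\mathbb E_P\,p_T(\zeta)=1$ for every $\zeta$. So any guess $\hat k(T)$ equals $k$ with probability
$$\frac1N\mathbb E_P\,p_T(\zeta_{\hat k})\le N^{-3/4}+\mathbb E_P\frac1N\sum_l(p_T-\bar p_T)(\zeta_l)\le N^{-3/4}+0.03.$$
This bound survives averaging over the coins.

*Reconstruction would find it.* The first term on the right of (7) has covariance at most $\frac{4\varepsilon^2}{3L}I$. With probability $1-o(1)$, its inner product with every point of $X$ is at most $4\varepsilon$ in absolute value. By (5), we then have $14\varepsilon\le f(x_k)\le26\varepsilon$ and $|f(x_l)|\le6\varepsilon$ for $l\ne k$. For a correct procedure, the maximizer of $\hat f$ would be $x_k$ with probability $2/3-o(1)$, a contradiction. ■

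### 4.2. Deterministic procedures

Here we use a Gaussian measure argument familiar from discrepancy theory (see Rothvoss, 2017).

**Lemma 14** *If $C_0$ is large enough, then $D(X,\varepsilon)=\Omega(d\,c(\varepsilon/\sqrt d))$ with probability $1-o(1)$.*

**Proof** Let $\sigma=5\varepsilon/\sqrt d$, and consider a procedure with budget $\delta d\,c(\sigma)$. Answer all its queries by 0, and set aside those with $\eta\ge2\varepsilon$. At most $n=d^{O(1)}$ remain. Describe the $i$th by the index of its point and by $t_i=\lfloor\eta_i/\sigma\rfloor\le\sqrt d$, and let $u_i$ be the unit vector in the direction of that point. The query costs at least $\kappa^{-t_i}c(\sigma)$. Hence $\sum_ie^{-t_i^2/2}\le d/200$ if $\delta$ is small.

Fix a list with this property and condition on its points. Let $Q=\{y:|\langle y,u_i\rangle|\le t_i\text{ for all }i\}$. The constraints with $t_i=0$ define a subspace $F\supseteq Q$ of dimension at least $0.995d$. By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So
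$$\gamma_F(Q)\ge\prod_{t_i\ge1}(1-e^{-t_i^2/2})\ge e^{-d/100}.$$
Gaussian concentration gives $\gamma_F(Q)\,\gamma_F\{\operatorname{dist}(\cdot,Q)\ge s\}\le e^{-s^2/4}$. For each $\zeta_k$ outside the list, with probability at least $1/2$, its projection onto $F$ therefore has norm at least $0.9\sqrt d$ and lies within $\sqrt d/4$ of some $y\in Q$. In that case $\langle y,\zeta_k\rangle\ge d/2$.

The probability that no such $k$ exists is at most $2^{-(N-n)}$, and there are $N^{O(n)}$ lists. So with probability $1-o(1)$, (5) holds and every list has such a pair $k,y$. Then $v=\sigma y/1.1$ is consistent with the zero answers on the list, and $\|v\|_X\ge2\varepsilon$. Scale $v$ down until $\|v\|_X=2\varepsilon$. Both $v$ and $-v$ are now consistent with all the answers, and no output is correct for both. ■

Lemmas 4, 7, 13 and 14 prove Theorem 2.

**Proof of Theorem 1** Sufficiency is Corollary 10. For necessity, fix $\eta$, let $N=\lceil d^{C_0}\rceil$, and set $\varepsilon=\eta\sqrt L$. On any set of at most $N$ points, the design of Lemma 4 with accuracy $\eta$ has width $O(\varepsilon)$. So $G(X,\varepsilon)=O(d\,c(\eta))$. If $R/G$ is bounded, Theorem 2 gives
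$$\frac d{\eta^2}\Big(\int_{\eta\sqrt{L/d}}^{\eta}\sqrt{c(t)}\,dt\Big)^2=O(d\,c(\eta)),$$
with a constant independent of $d$ and $\eta$. Letting $d\to\infty$ gives (1). ■

## 5. Adaptivity

When $c$ grows at most quadratically, the two oracles are equivalent up to logarithms on every set.

**Lemma 15** *Suppose $c(\eta/s)=O(s^2c(\eta))$ for all $s\ge1$ and $\eta>0$. Write $R=R(X,\varepsilon)$ and $G=G(X,\varepsilon)$. Then $G=O(R\log 2R)$, and some non-adaptive procedure against arbitrary errors has cost $O(G\log^2 2G)$.*

**Proof** A procedure with budget $B$ makes at most $B$ queries. Run it on the Gaussian oracle, dividing each accuracy by $\sqrt{2\ln(100B)}$. With probability $0.99$ all answers are legal. The pointwise median of a constant number of runs restores success probability $2/3$. This proves the first claim.

For the second, take a design from Lemma 9, which has $m=O(G)$ queries. Use Lemma 8 with $J=\lceil\log_4m\rceil$ and $q_j=4^{-j}$. The cost is $O((J+1)G)$ and the error is $O(\varepsilon\sqrt{J+1})$. Dividing the accuracies by $O(\sqrt{J+1})$ costs another factor $O(J+1)$. ■

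Since $R\le2d\,c(\varepsilon/\sqrt{2d})$, this proves Theorem 3 for $\alpha\le2$. Together with Theorem 2, it also shows that for $\alpha=2$ and fixed $\varepsilon$, the largest ratio $R/G$ in dimension $d$ is $\Theta(\log^2d)$.

**Proof of Theorem 3 for $\alpha>2$** Let $n$ be large, $k=\lceil n^{\alpha/2}\rceil$ and $d=kn$. Let $Z$ be a spanning set of $k$ unit vectors in $\mathbb R^n$ whose pairwise inner products are $O(\sqrt{\log d/n})$ in absolute value. Random vectors will do. Let $U$ be a finite $1/2$-net of the unit sphere of $\mathbb R^k$ containing the coordinate vectors and $\{\pm1/\sqrt k\}^k$. Take $X=\{uz^\top:u\in U,z\in Z\}$. A linear function is then a matrix $V$, with $f(uz^\top)=u^\top Vz$.

*An adaptive procedure.* Let $\eta=\varepsilon/100$. All queries have accuracy $\eta/\sqrt k$. To *measure* $z$, query it with the $k$ coordinate vectors, which gives $y(z)$ with $\|y(z)-Vz\|\le\eta$. First measure the $2n$ points that Lemma 4 selects from $Z$. Maintain the least squares fit $\hat V$ to all measurements.

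To *test* $z$, let $e=(V-\hat V)z$. For a random sign vector $s$, one query determines $\langle s,e\rangle$ within $\eta$. If $\|e\|>\varepsilon$, then $|\langle s,e\rangle|\ge50\eta$ with probability at least $3/16$, by the Paley–Zygmund inequality. If $\|e\|\le4\eta$, then $|\langle s,e\rangle|\ge40\eta$ with probability at most $1/100$. So $O(\log d)$ queries suffice to reject in the first case and accept in the second, except with probability $d^{-2}$.

In each round, test all of $Z$. If every point is accepted, output $\hat V$. Otherwise measure one rejected $z$ and refit. Let $M$ be the sum of $z'z'^\top$ over earlier measurements. If the tests were correct, the minimum residual sum of squares grows by
$$\frac{\|y(z)-\hat Vz\|^2}{1+z^\top M^{-1}z}\ge\frac92\eta^2.$$
After $t$ refits this minimum is at most $(2n+t)\eta^2$, as $V$ itself shows. Hence $t\le n$, and we may stop after $n+1$ rounds. The cost is $O(nk^{1+\alpha/2}\log d)$.

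*Non-adaptive procedures.* Fix a list of $d^{O(1)}$ queries. Let $V=10\varepsilon\,gz_*^\top/\sqrt k$, with $z_*$ uniform in $Z$. With probability $1-o(1)$, every queried $u$ has $|\langle g,u\rangle|=O(\sqrt{\log d})$. For suitable $a=\Theta(\varepsilon\log d/\sqrt d)$ and $b=\Theta(\varepsilon\sqrt{\log d/k})$, the answer 0 is then legal except for two kinds of queries: those with accuracy below $a$, and those with $z=z_*$ and accuracy below $b$. Answer these exactly, and the rest by 0.

Suppose the budget is at most $\frac1{100}\min(k\,c(a),k^2c(b))$. Then the expected number of exact answers is at most $k/50$, so with probability $0.96$ there are at most $k/2$. In that case, with probability $1-o(1)$, the component of $g$ orthogonal to their vectors $u$ has norm at least $\sqrt k/2$. Reversing this component preserves the law of $g$ and the answers, but changes $f$ by at least $5\varepsilon$ somewhere on $X$. The success probability is thus at most $0.54+o(1)$.

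So the non-adaptive cost is at least $k^{2+\alpha/2}/\mathrm{polylog}(d)$. The ratio between the two costs is at least $k/n=\Theta(d^{(\alpha-2)/(\alpha+2)})$, up to logarithmic factors. ■

## 6. Open Problems

For $\alpha\le2$, Lemmas 9 and 15 describe the cost of every set up to logarithmic factors. For steeper costs we have a tight answer only in the worst case.

**Question 1** *Which geometric quantity determines $R(X,\varepsilon)$ when $\alpha>2$? How large can the adaptivity gap be?*

Our analysis of spot checks requires the oracle to answer before it knows whether it will be checked.

**Question 2** *What replaces Theorem 2 if $f$ is fixed first, but the oracle sees the learner's coins before answering?*

Theorem 1 bounds only the query cost. Its proof uses a near-optimal design and a near-optimal chaining of $X$.

**Question 3** *Can cost $O(G(X,\varepsilon))$ be achieved in polynomial time under (1), when $X$ is given by a linear optimization oracle?*
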